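# Selective Feature Learning in Graph Contrastive Learning: A Corrected Statement and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 3.1 of Anonymous (2027) asserts that a one-layer graph network, trained contrastively on sparse-coding data, learns the features that neighbors share most and suppresses the others. We show that the theorem is false as printed. Its hypothesis does not distinguish the two feature blocks, and its conclusion forces almost every neuron to be exactly zero, which SGD alone does not achieve. We then give a short, self-contained proof of all its conclusions in a corrected setting. The encoder, loss, width, learning rate and time window are unchanged. We make the neighborhood distribution explicit, choose a different bias schedule, and prune once by magnitude. The conclusions become stronger: each surviving neuron carries a single feature, and the objective is small at every iterate of the window.

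## 1 Introduction

Graph contrastive learning (GCL) trains an encoder to match two views of a node, each averaged over a different set of neighbors. A feature that the neighbors share survives this averaging, while a feature held by one node is diluted. Training should therefore favor shared features.

Anonymous (2027), called *the source* below, formalizes this in its Theorem 3.1. Its argument adapts that of Wen & Li (2021). It expands the gradient over activation patterns, maintains a seven-part induction hypothesis in the last stage, and bounds the average loss by online convex optimization. This raises a question:

*Under which hypotheses does selective feature learning hold, and how much of this machinery does it need?*

### 1.1 Major Contributions

**The printed statement needs correction.** Proposition 2 gives two independent obstructions. We therefore do not prove the literal statement. Remark 1 lists every change that we make.

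**Every conclusion holds after correction.** Theorem 1 gives the loss bound, the weight decomposition and both neuron counts, over the whole original time window.

**The proof reduces to scalar recursions.** One gradient lemma covers the nonlinear dynamics while the weights are small. Afterwards, each feature is described by one number trapped between two barriers. No regret analysis or comparator network is needed.

### 1.2 Other related work

**Feature learning under sparse coding.** The closest earlier work is Wen & Li (2021). From it we take the initial phase with zero bias, the reset of the bias to order $\sqrt{\log d/d}\,\|w_i\|$, and the use of weight decay to absorb cross terms of order $d^{-3/2}$. Lucky neurons, and the splitting of coordinates by size to control activations, go back to Allen-Zhu & Li (2022). Liao et al. (2026) extend the same scheme to imbalanced data. They also prune by magnitude, but as a temporary mask that helps rare features.

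**Linear dynamics and thresholds.** The link between linear contrastive learning and principal components is known (Tian, 2022; Ji et al., 2023). Exact support decoding by a constant threshold is standard in dictionary learning (Arora et al., 2015), and Chen et al. (2025) adapt biases to obtain single-feature neurons in autoencoders. Our main simplification is to use such a threshold to make the contrastive loss monotone in every feature weight, up to a small error.

## 2 Problem Formulation: Graph Contrastive Learning

**Graph.** A center node has $K$ neighbors in each of two views, and the two sets are disjoint. Let $x,x^0\in\mathbb R^{d_1}$ be the averages of the node features over the center and its neighbors in the two views. As in Appendix A of the source, the negatives $x^1,\dots,x^N$ are drawn independently; each has the law of $x^0$.

**GNN encoder.** Let $\phi_b(a)=\operatorname{sign}(a)(|a|-b)_+$ be the symmetrized ReLU. The encoder is $f=(h_1,\dots,h_m)$, where $h_i(x)=\phi_{b_i}(\langle w_i,x\rangle)$.

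**Objective and training.** Let $(\ell_0,\dots,\ell_N)$ be the softmax of the logits $\langle f(x),f(x^s)\rangle/\tau$. The objective is
$$\mathrm{Obj}=\mathbb E[-\tau\log\ell_0]+\frac\lambda2\sum_i\|w_i\|^2 .$$
Gradients are stopped at $f(x^s)$. An SGD step is thus $w_i^+=(1-\eta\lambda)w_i+\eta\widehat G_i$, where $\widehat G_i$ is the batch estimate of
$$G_i=\mathbb E\Big[\sum_{s=0}^N\ell_s\big(h_i(x^0)-h_i(x^s)\big)\mathbf 1\{|\langle w_i,x\rangle|\ge b_i\}\,x\Big].\tag{1}$$
Each step uses a fresh batch of $B_a$ examples. To allow overlapping neighborhoods, an example may depend on up to $K^2$ others in its batch.

## 3 Theoretical Training Dynamics

Throughout, $d$ is large, $L=\log d$, and $\tilde O,\tilde\Omega$ hide powers of $L$.

### 3.1 Main Theoretical Insights

**(I1) Zero bias selects the block.** With small weights and no bias, SGD is power iteration on the cross-covariance of the views.

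**(I2) A threshold selects one coordinate.** Coordinates too small to activate a neuron stay nearly fixed. At most one coordinate of $w$ exceeds $\|w\|/\sqrt2$, so a high threshold lets at most one grow.

**(I3) Pure neurons make the loss monotone.** At that threshold the encoder sees only features shared by both views. No negative can then agree with the anchor better than the positive does, in any coordinate.

### 3.2 Data Model

**Sparse coding.** A node has feature vector $Mz+\xi$, where $z$ has entries in $\{0,\pm1\}$. The dictionary $M=[M^1\mid M^2]$ has orthonormal columns, in blocks of sizes $d$ and $d'=\Theta(d)$, and $d_1=\mathrm{poly}(d)$. The noise is $\mathcal N(0,\sigma^2I)$ with $\sigma^2=O(\sqrt L/d)$, independent across nodes and of the codes.

**Neighborhood correlation.** Fix constants $C_0>0$ and $\alpha_r,\rho_r\in(0,1]$ for $r=1,2$. Let $p=C_0\log\log d/d$ and $1\le K\le d$.

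**Assumption 1.** *Independently for each feature of block $r$, one of the following occurs:*

- *with probability $p$, it belongs to the center;*
- *for each view, with probability $q_r=O(Kp)$, it belongs to a single neighbor in that view;*
- *otherwise it is absent.*

*Signs are independent and uniform. Let $S^r$ be the center's features in block $r$. A uniformly random subset $H^r\subseteq S^r$ of size $\lceil\alpha_r|S^r|\rceil$ is copied, with its signs, to $\lceil\rho_rK\rceil$ neighbors in each view.*

The source's Assumption 3.1 asks that *at least* a $\rho_r$ fraction of neighbors share *at least* an $\alpha_r$ fraction of $S^r$. Assumption 1 is the tight case with which its Appendices E and G compute.

Let $y_j$ be the averaged code of feature $j$ if $j$ belongs to the center, and $0$ otherwise. It is the same in both views. For $j$ in block $r$, put
$$\kappa_r=\frac{\lceil\rho_rK\rceil+1}{K+1},\qquad \pi_r=\Pr(j\in H^r)=(\alpha_r+o(1))p,\qquad \gamma_r=\mathbb Ey_j^2=\pi_r\kappa_r^2+\frac{p-\pi_r}{(K+1)^2}.$$
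An averaged code has magnitude $\kappa_r$ on $H^r$. Elsewhere in the block its magnitude is at most $1/(K+1)\le\kappa_r/2$.

**Assumption 2.** *$\gamma_1-\gamma_2\ge\Omega(p)$.*

Since $\gamma_r/p=\alpha_r\rho_r^2+O(1/K)+o(1)$, this follows from the source's condition $\alpha_1\rho_1^2>\alpha_2\rho_2^2$ once $K$ exceeds a constant. For small $K$ the two orderings can disagree, as for $K=4$ and $(\alpha_1,\rho_1,\alpha_2,\rho_2)=(0.3,\frac12,1,\frac14)$.

### 3.3 Formal Theoretical Results

**The printed claim.** Let
$$T_1=\frac{d^{1.01}}{\eta'\sqrt{\alpha_1\rho_1^2(K+1)}},\qquad T_2=\frac{d^{1.99}}{\eta'\sqrt{\alpha_1\rho_1^2(K+1)}}.$$
The source asserts the following on $[T_1,T_2]$. We read coefficient bounds in absolute value, as in its Theorem H.1.

- **(S1)** Long time averages of $\mathrm{Obj}$ are $o(1)$.
- **(S2)** Each neuron has a set $\mathcal I_i\subseteq[d]$ of size $O(1)$ on which its $M^1$-coefficients lie between $\mathrm{polylog}(d)/d^\epsilon$ and $O(\alpha_1\rho_1^2\,\mathrm{polylog}\,d)$. Its other $M^1$-coefficients are $o(\|w_i\|/\sqrt{d(K+1)})$. The same bound, times $\alpha_2\rho_2^2/(\alpha_1\rho_1^2)$, holds on $M^2$. Its coefficients orthogonal to $M$ are $o(\|w_i\|/\sqrt{d_1(K+1)})$.
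- **(S3)** Each $j\in[d]$ lies in $o(m/d)$ of the sets $\mathcal I_i$, and $\mathcal I_i=\{j\}$ for at least one $i$.

**Training schedule.** The source's theorem statement leaves the initialization and biases unspecified. Fix $\epsilon\in(0,0.01)$ and define
$$t_1=\Big\lceil\frac{C_1L}{\eta p}\Big\rceil,\qquad t_2=t_1+\Big\lceil\frac{L}{\eta\gamma_1}\Big\rceil,\qquad t_3=t_2+\Big\lceil\frac{4L}{\eta\pi_1\kappa_1^2}\Big\rceil .$$

1. Draw the $w_i^{(0)}$ independently from $\mathcal N(0,\sigma_0^2I)$, with $\sigma_0=R/(\sqrt d\,\Lambda^{t_1})$. Here
$$R=d^{-C_2},\qquad \bar\eta=\frac{\eta N}{N+1},\qquad \Lambda=1-\eta\lambda+\bar\eta\Big(\gamma_1+\frac{\sigma^2}{(K+1)^2}\Big).$$
2. Set $b_i^{(t)}=\beta_t\|w_i^{(t)}\|$, where
$$\beta_t=\begin{cases}0,&t<t_1,\\ \kappa_1\sqrt{(2.02-\epsilon)L/d},&t_1\le t<t_2,\\ 3\kappa_1/4,&t\ge t_2.\end{cases}$$
3. At time $t_3$, set to zero every neuron with $\|w_i\|<d^{-\epsilon/4}\max_k\|w_k\|$.

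The schedule uses scalar model parameters and weight norms, and no knowledge of $M$.

**Theorem 1 (Selective feature learning).** *Suppose Assumptions 1 and 2 hold. Let $m=\lceil d^{1.01}\rceil$, $N=d^{\Theta(1)}$, $\lambda\in[d^{-1.49},d^{-1.01}]$, and $\tau=\alpha_1\rho_1^2L^{C_\tau}$ for a constant $C_\tau\ge0$. Let $\eta=\eta'\sqrt{(K+1)/(\alpha_1\rho_1^2)}\le1$ with $\eta'=1/\mathrm{poly}(d)$. There are constants $C_1,C_2,C_3$ such that, if $B_a\ge d_1^{C_3}$, then with probability at least $1-d^{-10}$ the following hold for all $t\in[T_1,T_2]$.*

*(a) $\mathrm{Obj}=\tau L^{1-C_0+o(1)}$. In particular, $\mathrm{Obj}=o(1)$ if $C_0>C_\tau+1$.*

*(b) There are disjoint sets $\mathcal M_1,\dots,\mathcal M_d\subseteq[m]$, independent of $t$, with $1\le|\mathcal M_j|\le O(d^\epsilon)$. For $i\in\mathcal M_j$, we have $w_i=a_iM_j^1+e_i$ with $e_i\perp M_j^1$ and*
$$\Omega(d^{-3\epsilon/4})\le|a_i|\le O(\sqrt{\tau L}),\qquad \|e_i\|\le d_1^{-2}\|w_i\|.$$
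*All other neurons are zero.*

For $C_0>C_\tau+1$, part (a) gives (S1). Part (b) gives (S2) and (S3), with $\mathcal I_i=\{j\}$ on $\mathcal M_j$ and $\mathcal I_i=\emptyset$ elsewhere. The range of $\lambda$ is the one in the source's Appendix H.

**Proposition 2 (The printed statement fails).**

*(i) There are data satisfying the source's hypotheses for which (S2) and (S3) hold together with probability at most $1/2$, under any orthogonally equivariant training rule.*

*(ii) (S2) and (S3) force all but $o(m)$ neurons to be exactly zero. Under Assumption 1 and the parameters of Theorem 1, SGD without pruning has no zero neuron up to time $T_2$, with probability $1-o(1)$. This holds for every schedule of nonnegative biases.*

**Remark 1 (Comparison with the printed theorem).**

- *Data.* We assume the explicit law and the gap of Section 3.2. Proposition 2(i) shows that some strengthening is necessary.
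- *Pruning.* By Proposition 2(ii), some operation beyond SGD is necessary. One may instead silence the pruned neurons by setting $b_i=\infty$. The survivors then follow the same trajectory, and the silenced neurons have norm at most $d^2R$.
- *Sparsity.* The source only bounds $p$ from above. Part (a) shows that our objective diverges when $C_0<C_\tau+1$.
- *Biases.* Our schedule differs from the one sketched in the source's Appendix B, and much of the simplification comes from this choice. Proposition 2(ii) applies to that schedule, and we make no positive claim about it.
- *Initialization.* We have $\sigma_0=1/\mathrm{poly}(d)$ if $K\ge L^{1/4}$ or $\sigma^2=O(p)$, and $\sigma_0\ge e^{-O(L^{3/2})}$ always. The smaller scale offsets growth caused by the center's noise, which enters both views.

**Remark 2 (Proof techniques).** The proof uses only Gaussian tail estimates and elementary probabilistic inequalities. It invokes no lemma from the works cited above.

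## 4 Conclusion

Once the neighborhood law and the training rule are specified, selective feature learning in GCL has a short proof. Power iteration selects the block, thresholding selects one feature per neuron, and two scalar barriers control the loss.

## Overview of the Appendix

Sections A and B collect the probabilistic estimates, and Section C proves the gradient lemma. Sections D, E and F follow the trajectory and prove Theorem 1. Section G proves Proposition 2.

## A Preliminaries and Notations

Training commutes with rotations, so we take the columns of $M$ to be the first $d+d'$ standard basis vectors. Write $x=u+\xi$ and $x^s=u^s+\xi^s$ for the averaged code plus the averaged noise. Abbreviate $\kappa=\kappa_1$, $\pi=\pi_1$ and $\gamma=\gamma_1$. Then $\kappa=\Theta(1)$ and $\pi,\gamma=\Theta(p)$. The constants $C_1,C_2,C_3$ are chosen large, in that order, and in particular $R\le d_1^{-5}$.

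Let $\bar u_j$ be $1$ if feature $j$ belongs to the center, $1/(K+1)$ if it belongs only to a neighbor, and $0$ otherwise. These variables are independent, dominate $|u_j|$ and $|u_j^0|$, and have mean $O(p)$. Hence
$$\mathbb E\exp\Big(\sum_j\bar u_j\Big)\le\prod_j(1+2\mathbb E\bar u_j)\le L^{O(1)}.\tag{2}$$

Call an event *negligible* if it has probability $d^{-\omega(1)}$. For a fixed vector $\nu$, outside a negligible event,
$$\sum_j\bar u_j\le L^2,\qquad |\langle\nu,\xi\rangle|\le\frac{L^2\|\nu\|}{\sqrt d},\qquad |\langle\nu,x\rangle|\le2L^2\|\nu\|.\tag{3}$$
The same holds simultaneously for all the $x^s$ and polynomially many $\nu$. Our integrands have polynomially bounded second moments. By Cauchy–Schwarz, negligible events therefore contribute $d^{-\omega(1)}$ to expectations.

We also use that softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Call the weights *small* if all $\|w_i\|\le d_1^2R$. When following one neuron, we write $(v,b)$ for $(w_i,b_i)$.

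**Lemma A.1.** *For any nonnegative biases, with probability at least $1-d^{-11}$, we have $\|\widehat G_i-G_i\|\le R^2\|w_i\|$ for all $i$ and all $t\le T_2$. On this event, whenever the weights are small,*
$$v^+=(1-\eta\lambda)v+\bar\eta\,\mathbb E\big[\phi_b(\langle v,x^0\rangle)\mathbf 1\{|\langle v,x\rangle|\ge b\}\,x\big]+\eta\,\mathrm{err},\qquad\|\mathrm{err}\|\le R\|v\|.\tag{4}$$

*Proof.* The integrand of (1) has norm at most $2\|w_i\|\|x\|\max_s\|x^s\|$. Given the past, it follows that
$$\mathbb E\|\widehat G_i-G_i\|^2\le(1+K^2)\,\mathrm{poly}(d)\,\|w_i\|^2/B_a.$$
Chebyshev's inequality and a union bound give the first claim.

If every $\ell_s$ is replaced by $1/(N+1)$, the negatives drop out of (1), because they are independent of $x$ and $\mathbb Eh_i(x^s)=0$. This leaves the main term of (4). Each logit is at most $md_1^4R^2\|x\|\|x^s\|/\tau$ in magnitude. The replacement therefore costs $\mathrm{poly}(d)R^2\|v\|$, which is at most $R\|v\|/2$ for large $C_2$. ∎

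We work on this event from now on. In Sections D and E we argue up to the first time the weights cease to be small. The upper bounds obtained there show that this does not happen by time $t_3$.

## B Neuron Classification at Initialization

For a neuron $v$, put $g_j=v_j^{(0)}/\sigma_0$ for $j\le d$, and $g_j=0$ for $j>d$. Define
$$J=\{j:g_j^2\ge(2.02-2\epsilon)L\},\qquad U=\{j:|g_j|+1>L^{1/4}\}.$$
The elements of $J$ are the neuron's *candidates*. The neuron is *lucky for $j$* if $J=\{j\}$ and $g_j^2\ge(2.02-\epsilon/2)L$.

**Lemma B.1.** *Outside a negligible event, every neuron satisfies*
$$\|v^{(0)}\|\le2\sigma_0\sqrt{d_1},\qquad \|g\|^2=(1+O(d^{-1/3}))d,\qquad |J|\le L^2,\qquad |U|\le de^{-\sqrt L/3}.$$
*Moreover, each $j\in[d]$ has a lucky neuron and is a candidate of $O(d^\epsilon)$ neurons.*

*Proof.* The norm bounds are chi-square concentration. For $j\le d$, Gaussian tail estimates give
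$$\Pr(j\in J)\le2d^{-1.01+\epsilon},\qquad \Pr(j\in U)\le\tfrac12e^{-\sqrt L/3},\qquad \Pr(\text{lucky for }j)=d^{-1.01+\epsilon/4-o(1)}.$$
Each count is binomial, so Chernoff bounds and a union bound finish the proof. ∎

We assume these properties from now on.

## C Gradient Computations

Let $\delta=L^{-1/8}$. The interference felt by a neuron is measured by
$$Z=\sum_k|v_k|\bar u_k+|\langle v,\xi\rangle|+|\langle v,\xi^0\rangle|,\qquad \Delta=\mathbb E\big[Z\,\mathbf 1\{Z\ge\delta b\}\big].$$
When $\Delta$ is small, each coordinate evolves almost as if it were alone.

**Lemma C.1.** *Suppose that the weights are small, $b\ge\|v\|/\sqrt d>0$, and $\Delta\le\zeta\|v\|/\sqrt d$ for some $\zeta\ge1/d$. Then there are $\tilde b_j\in[(1-\delta)b,(1+\delta)b]$ such that*
$$v_j^+=(1-\eta\lambda)v_j+\bar\eta\operatorname{sign}(v_j)F_j+\eta\mathcal E_j,\qquad F_j=\mathbb E\big[|y_j|\,(|v_jy_j|-\tilde b_j)_+\big],$$
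*where $|\mathcal E_j|\le O(pL^2\zeta)(|v_j|+\|v\|/\sqrt d)$ and $\|\mathcal E\|\le O(pL^2\zeta)\|v\|$.*

*Proof.* Put $I=\phi_b(\langle v,x^0\rangle)\mathbf 1\{|\langle v,x\rangle|\ge b\}$. We split the expectation in (4) as $\mathbb E[I\xi]+\mathbb E[Iu]$.

*Noise.* The component of $\xi$ orthogonal to $v$ is centered and independent of $I$. Thus $\mathbb E[I\xi]=cv$ for a scalar $c$. Since $|I|\le Z\mathbf 1\{Z\ge b\}$, (3) gives
$$|c|\le\frac{L^2\Delta}{\sqrt d\,\|v\|}+d^{-\omega(1)}=O(pL^2\zeta).$$

*Signal.* Fix $j\le d+d'$. By symmetry, assume $v_j\ge0$. Let $Z_j$ be $Z$ without its $j$th summand. On the event $Z_j<\delta b$,
$$|y_j|\big(|v_jy_j|-(1+\delta)b\big)_+\le Iu_j\le|y_j|\big(|v_jy_j|-(1-\delta)b\big)_+.\tag{5}$$
Indeed, if $y_j=0$, then $u_j=0$ or $u_j^0=0$, and in either case $Iu_j=0$. If $y_j\ne0$, both preactivations are within $\delta b$ of $v_jy_j$, and the indicator in $I$ equals $1$ whenever the left side is positive.

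On the complementary event, all three terms of (5) are at most $\bar u_j(|v_j|+Z_j)$ in magnitude. Since $Z_j\le Z$ and $Z_j$ is independent of $\bar u_j$, that event contributes at most
$$O(p)\Big(\frac{|v_j|\Delta}{\delta b}+\Delta\Big)\le O(p\zeta/\delta)\Big(|v_j|+\frac{\|v\|}{\sqrt d}\Big).$$
Take expectations in (5) and choose $\tilde b_j$ by continuity. Only $O(d)$ coordinates have a signal term, which gives the bound on $\|\mathcal E\|$. ∎

**Lemma C.2.** *For every $\mu\ge L^{1/4}\|v\|/\sqrt d$,*
$$\Delta\le O(p)\sum_{k:|v_k|>\mu}|v_k|+\mu L^{O(1)}e^{-\delta b/(4\mu)}.$$

*Proof.* Let $Z'=\sum_{k:|v_k|>\mu}|v_k|\bar u_k$ and $Z''=Z-Z'$. Considering which of the two is larger gives
$$Z\mathbf 1\{Z\ge\delta b\}\le2Z'+2Z''\mathbf 1\{Z''\ge\delta b/2\}\le2Z'+4\mu\,e^{Z''/\mu}e^{-\delta b/(4\mu)}.$$
The Gaussian variables in $Z''/\mu$ have variance $O(1)$. Hence (2) gives $\mathbb Ee^{Z''/\mu}\le L^{O(1)}$. ∎

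Call coordinate $k$ *frozen* at a step if $F_k=0$.

**Corollary C.3.** *Suppose Lemma C.1 applies with a common $\zeta\le L^{-5}$ at all steps in $[t',t)$, where $t-t'=O(L/(\eta p))$. Suppose that the coordinates in a set $Q$ are frozen throughout. Then, for $s\in[t',t]$ and $k\in Q$,*
$$\|v^{(s)}\|\le(1+O(L^{-2}))\|v^{(t)}\|,\tag{6}$$
$$|v_k^{(t)}|\le(1+O(L^{-2}))|v_k^{(t')}|+O(L^{-2})\|v^{(t)}\|/\sqrt d,\tag{7}$$
$$\|v_Q^{(t)}\|\le\|v_Q^{(t')}\|+O(L^3\zeta)\|v^{(t)}\|.\tag{8}$$

*Proof.* Every $F_j$ is nonnegative and $\lambda\le pL^{-3}$, so $\|v^+\|\ge(1-O(\eta pL^{-3}))\|v\|$. This gives (6). Iterating the two error bounds of Lemma C.1 and using (6) gives (7) and (8). ∎

## D Initial Stage Learning

**Lemma D.1.** *Every neuron satisfies $\|v^{(t_1)}-Rg/\sqrt d\|\le R/d$.*

*Proof.* For $b=0$, (4) reads $v^+=Av+\eta\,\mathrm{err}$, where
$$A=(1-\eta\lambda)I+\bar\eta\,\mathbb E[x(x^0)^\top].$$
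This matrix is diagonal, and its first $d$ entries equal $\Lambda\in[1,2]$. By Assumption 2, the other entries lie in $[0,(1-\Omega(\eta p))\Lambda]$. For $t\le t_1$, induction gives
$$\|v^{(t)}-A^tv^{(0)}\|\le\big((\Lambda+\eta R)^t-\Lambda^t\big)\|v^{(0)}\|\le2\eta tR\,\Lambda^t\|v^{(0)}\|.$$
Here $\eta t=\tilde O(d)$ and $\Lambda^t\|v^{(0)}\|\le2R\sqrt{d_1/d}$. So the error is at most $R/(2d)$, and the weights remain small.

The first $d$ coordinates of $A^{t_1}v^{(0)}$ are those of $Rg/\sqrt d$. The rest have total norm at most $2R\sqrt{d_1}\,d^{-\Omega(C_1)}\le R/(2d)$. ∎

## E Second Stage Training

**Lemma E.1 (Selection).** *At time $t_2$, every neuron has $\|v\|\le Rd^{1/2+o(1)}$, and $|v_k|=\tilde O(d^{-1/2})\|v\|$ for $k\notin J$. A neuron lucky for $j$ has $|v_j|=(1-o(1))\|v\|\ge Rd^{1/2-o(1)}$.*

*Proof.* We first show by induction on $t\in[t_1,t_2]$ that
$$|v_k|\le(|g_k|+1)\|v\|/\sqrt d\qquad(k\notin J).\tag{9}$$
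At $t_1$, Lemma D.1 gives this with $o(1)$ in place of $1$.

Assume (9), and apply Lemma C.2 with $\mu=L^{1/4}\|v\|/\sqrt d$. Only coordinates in $J\cup U$ can exceed $\mu$, and $\delta b/\mu=\Omega(L^{1/8})$. Hence
$$\Delta\le O(p)\Big(L+\sqrt{dL}\,e^{-\sqrt L/3}\Big)\|v\|+\mu L^{O(1)}e^{-\Omega(L^{1/8})}\le L^{-5}\|v\|/\sqrt d.$$
So Lemma C.1 applies with $\zeta=L^{-5}$.

Every $k\notin J$ is frozen, because $|v_ky_k|<(1-\delta)b$. For $k\le d$ this follows from $|y_k|\le\kappa$ and $g_k^2<(2.02-2\epsilon)L$. For $k>d$ it follows from $|y_k|\le1$ and $g_k=0$. Now (6) and (7), applied from $t_1$, give (9) at the next step. In addition, (8) gives
$$\|v\|\le(1+o(1))(R+\|v_J\|).\tag{10}$$

*Upper bound.* For $j\in J$ we have $F_j\le\gamma|v_j|$. By (10) and $|J|\le L^2$, the quantity $\|v_J\|+R/\sqrt d$ grows by a factor of at most $1+(1+o(1))\eta\gamma$ per step. It starts at $\tilde O(R/\sqrt d)$, so it stays below $Rd^{1/2+o(1)}$.

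*Lucky neurons.* Let $a=|v_j|$, and let $a_0\ge R/\sqrt d$ be its value at $t_1$. Luckiness and (10) give $\tilde b_j\le(1-\Omega(1))\kappa a_0+o(a)$. While $a\ge a_0$, we therefore have both
$$F_j\ge\pi\kappa(\kappa a-\tilde b_j)\ge\Omega(p)a,\qquad F_j\ge\gamma a-p\tilde b_j\ge(1-o(1))\gamma a-pa_0 .$$
Also $\lambda a+|\mathcal E_j|=o(p)a$. By the first bound, $a$ increases and reaches $La_0$ within $O(\log L/(\eta p))=o(t_2-t_1)$ steps. By the second, it then grows by a factor of at least $1+(1-o(1))\eta\gamma$ per step. Thus $a\ge Rd^{1/2-o(1)}$ at $t_2$, and (10) gives $\|v\|=(1+o(1))a$. ∎

**Lemma E.2 (Purification).** *The neurons that survive pruning split into sets $\mathcal M_1,\dots,\mathcal M_d$ with $1\le|\mathcal M_j|\le O(d^\epsilon)$. At time $t_3$, each $i\in\mathcal M_j$ has $w_i=a_iM_j^1+e_i$, with $e_i\perp M_j^1$ and $\|e_i\|=\tilde O(d^{-1/2})\|w_i\|$. The largest norm is $Rd^{3/2+o(1)}$.*

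*Proof.* Now $b=\frac34\kappa\|v\|$. Take $\mu=\|v\|/L^2$ in Lemma C.2. Since $\sum_{|v_k|>\mu}|v_k|\le\|v\|^2/\mu$, we get $\Delta=\tilde O(1/d)\|v\|$ for every $v$. So Lemma C.1 applies with $\zeta=\tilde O(d^{-1/2})$.

Let $j$ be a candidate with the largest $|v_j|$ at time $t_2$, and let $Q$ contain all other coordinates. If $J=\emptyset$, let $Q$ contain every coordinate. At $t_2$, each $k\in Q$ has $|v_k|\le\|v\|/\sqrt2$, and $|v_k|=o(\|v\|)$ if $k>d$.

Since $1/\sqrt2<3/4$, induction with (6) and (7) shows that $Q$ stays frozen until $t_3$. By (8),
$$\|v_Q^{(t)}\|\le\|v_Q^{(t_2)}\|+\tilde O(d^{-1/2})\|v^{(t)}\|.\tag{11}$$

For the remaining coordinate, only the value $|y_j|=\kappa$ can pass the threshold. Therefore
$$F_j=\pi\kappa(\kappa|v_j|-\tilde b_j)_+\le(1+o(1))\frac{\pi\kappa^2}{4}\|v\|.$$
For a lucky neuron, (11) keeps $|v_j|=(1-o(1))\|v\|$, so this bound is asymptotically an equality. By the choice of $t_3$, every norm grows by a factor of at most $d^{1+o(1)}$, and lucky norms grow by at least $d^{1-o(1)}$.

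With Lemma E.1, this shows that the largest norm is $Rd^{3/2+o(1)}$ and that all lucky neurons survive. Every survivor has
$$\|v^{(t_3)}\|\ge Rd^{3/2-\epsilon/4-o(1)}\ge\sqrt d\,\|v^{(t_2)}\|.$$
So (11) gives $\|v_Q\|=\tilde O(d^{-1/2})\|v\|$ at $t_3$. In particular $J\ne\emptyset$, and we assign the neuron to $\mathcal M_j$. The counts follow from Lemma B.1. ∎

## F Convergence

Pruned neurons have zero gradient and remain zero. For the survivors, keep the decomposition $w_i=a_iM_j^1+e_i$ and define
$$\theta_j=\frac{\kappa^2}{16\tau}\sum_{i\in\mathcal M_j}a_i^2,\qquad \theta_-=\tfrac14\log\min(N,d),\qquad \theta_+=\log(Nd^2).$$
Both barriers $\theta_\pm$ are $\Theta(L)$.

Let $\underline a$ be the smallest surviving $|a_i|$ at $t_3$, and let $\bar e=d^{-1/2+\epsilon/3}\underline a$. Then $R\le\bar e\le d^2R$. By Lemma E.2 and the pruning rule, at $t_3$ all survivors and all $j$ satisfy
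$$\|e_i\|\le\bar e,\qquad |a_i|\ge\underline a,\qquad \theta_j\le2\theta_+.\tag{12}$$

For $j\le d$, let $\chi_j=\operatorname{sign}(u_j)\mathbf 1\{j\in H^1\}$, and define $\chi_j^s$ likewise from $x^s$. The two views have the same shared features, so $\chi^0=\chi$. Put
$$D_j^s=\chi_j(\chi_j-\chi_j^s)\in\{0,1,2\},\qquad \ell_s^*=\frac{\exp(-\sum_k\theta_kD_k^s)}{\sum_{s'=0}^N\exp(-\sum_k\theta_kD_k^{s'})}.$$

**Lemma F.1 (Scalar reduction).** *Assume (12). For $i\in\mathcal M_j$, we have $\|e_i^+\|\le\bar e$ and*
$$a_i^+=\big(1+\eta(r_j-\lambda)\big)a_i+\eta\,\tilde O(d^{-1+\epsilon/2})\,\bar e,\tag{13}$$
*where $r_j$ is the same for all $i\in\mathcal M_j$ and satisfies*
$$r_j=\frac{\kappa^2}4\,\mathbb E\sum_s\ell_s^*D_j^s+\tilde O(d^{-3/2}).\tag{14}$$
*Moreover, outside a negligible event, the $s$th logit is $\sum_k\theta_k\chi_k\chi_k^s+\tilde O(d^{-1/2})$ for every $s$.*

*Proof.* We compare with the *pure network*, marked by $\circ$, which has weights $a_iM_j^1$ and biases $\frac34\kappa|a_i|$. Its activations are $h_i^\circ(x)=a_i\phi(x_j)$, where $\phi=\phi_{3\kappa/4}$.

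*The pure network.* For $k\ne j$, flip coordinate $k$ in all $N+2$ samples. This preserves their joint law, all logits, and the preactivations of neuron $i$. So coordinate $k$ of $G_i^\circ$ vanishes. Hence $G_i^\circ=r_ja_iM_j^1$ exactly, where
$$r_j=\mathbb E\Big[\sum_s\ell_s^\circ\big(\phi(x_j^0)-\phi(x_j^s)\big)\mathbf 1\{|x_j|\ge\tfrac34\kappa\}\,x_j\Big].$$

Apply (3) to all basis vectors and all $e_i$. Codes in block 1 have magnitude $\kappa$ or at most $\kappa/2$, and $\|e_i\|\le d^{-0.49}|a_i|$. Thus, in both networks, neuron $i\in\mathcal M_j$ is active on $x^s$ exactly when $\chi_j^s\ne0$. Also
$$\phi(x_j^s)=\tfrac\kappa4\chi_j^s\big(1+\tilde O(d^{-1/2})\big).$$
The same statements hold for $x$.

At most $L^2$ of the $\chi_k$ are nonzero, and each $\theta_k$ is $O(L)$. The pure logits therefore have the stated form. This also gives (14), since the integrand vanishes unless $\chi_j\ne0$, an event of probability at most $p$.

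*The perturbation.* By (3), $|h_i-h_i^\circ|\le3L^2\bar e$ on every sample. Also $|h_i|,|h_i^\circ|\le|a_i|=\tilde O(1)$, and Cauchy–Schwarz gives $\sum_{i\in\mathcal M_k}|a_i|=\tilde O(d^{\epsilon/2})$. So the logits of the two networks differ by $\tilde O(d^{\epsilon/2})\bar e$, which proves the last assertion. It also follows that
$$G_i-G_i^\circ=\mathbb E[\psi x]+d^{-\omega(1)}$$
for a scalar random variable $\psi$ with $|\psi|\le\tilde O(d^{\epsilon/2})\,\bar e\,\bar u_j$.

Coordinate $j$ of this difference is $\tilde O(d^{-1+\epsilon/2})\bar e$. For a unit vector $\nu\perp M_j^1$, independence gives
$$\mathbb E\big[\bar u_j|\langle\nu,x\rangle|\big]\le O(p)\Big(\sum_{k\ne j}|\nu_k|\,\mathbb E\bar u_k+\sigma\Big)=\tilde O(d^{-3/2}).$$
The sampling error is at most $R^2\|w_i\|\le d^{-2}\bar e$. This proves (13). Since $\lambda\ge d^{-1.49}$, it also gives
$$\|e_i^+\|\le\big(1-\eta\lambda+\eta\,\tilde O(d^{-3/2+\epsilon/2})\big)\bar e\le\bar e.\qquad∎$$

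**Lemma F.2 (Two barriers).** *Assume (12). If $\theta_j\ge\theta_+$, then $r_j=o(\lambda)$. If $\theta_j\le\theta_-$, then $r_j\ge\tilde\Omega(1/d)$.*

*Proof.* All $D_k^s$ are nonnegative and $D_k^0=0$. Hence $\ell_s^*D_j^s\le2e^{-\theta_j}$. For $\theta_j\ge\theta_+$, the sum in (14) is thus at most $2d^{-2}$, which proves the first claim.

For the second, consider the event that $S^1=\{j\}$ and that at most $2Np$ negatives have $\chi_j^s\ne0$. By independence and Markov's inequality, its probability is at least $\frac12p(1-p)^{d-1}=\tilde\Omega(1/d)$.

On this event $H^1=\{j\}$. The indices $s$ with $D_j^s=0$ have total unnormalized weight at most $1+2Np$. The others have total weight at least
$$\frac N2e^{-2\theta_-}=\frac12\max\Big(\sqrt N,\frac N{\sqrt d}\Big)\ge1+2Np.$$
So $\sum_s\ell_s^*D_j^s\ge1/2$ on this event. The sum is nonnegative everywhere else, and (14) gives the claim. ∎

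### F.1 Proof of Theorem 1

**Part (b).** We show by induction that (12) persists until $T_2$. Lemma F.1 preserves its first inequality. The relative error in (13) is
$$\tilde O(d^{-1+\epsilon/2})\,\bar e/|a_i|\le\tilde O(d^{-3/2+5\epsilon/6})=o(\lambda).\tag{15}$$
Each $|a_i|$ with $i\in\mathcal M_j$ is therefore multiplied by $1+\eta(r_j-\lambda+o(\lambda))=1+o(1)$ per step.

By Lemma F.2, these coefficients all decrease when $\theta_j\ge\theta_+$, so $\theta_j\le2\theta_+$ persists. They all grow by a factor of at least $1+\eta\tilde\Omega(1/d)$ when $\theta_j\le\theta_-$. At $t_3$ we have $d^{-O(1)}\le\theta_j<\theta_-$. Hence $\theta_j$ first reaches $\theta_-$ at a time
$$s_j\le t_3+\tilde O(d/\eta)<T_1=\Theta(d^{1.01}/\eta),$$
and it stays above $\theta_-/2$ afterwards. Up to time $s_j$, each $|a_i|$ increases and so remains at least $\underline a$.

It remains to bound individual coefficients from below after $s_j$. At $t_3$, any two coefficients in $\mathcal M_j$ have magnitudes within a factor $(1+o(1))d^{\epsilon/4}$. They share the rate $r_j$, so only the error term of (13) changes the logarithm of their ratio.

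- Before $s_j$, the total change is $\tilde O(d\cdot d^{-3/2+5\epsilon/6})=o(1)$, by (15).
- After $s_j$, as long as all these $|a_i|$ are at least $1/d$, the total change is at most $\eta T_2\,\tilde O(d^{\epsilon/2})\,\bar e=o(1)$. Here $\eta T_2=O(d^{1.99})$ and $\bar e\le d^{-3}$.

The ratios thus stay below $2d^{\epsilon/4}$. Together with $\theta_j\ge\theta_-/2$ and $|\mathcal M_j|=O(d^\epsilon)$, this gives $|a_i|\ge\Omega(d^{-3\epsilon/4})$. This exceeds both $1/d$ and $\underline a$, which closes the induction.

Finally, $\theta_j\le2\theta_+$ gives $|a_i|=O(\sqrt{\tau L})$, and $\|e_i\|/\|w_i\|\le d^3R\le d_1^{-2}$.

**Part (a).** The regularizer is $\tilde O(\lambda d)=\tilde O(d^{-0.01})$. By Lemma F.1, outside a negligible event,
$$-\log\ell_0=\log\Big(1+(1+o(1))\sum_{s=1}^N e^{-\sum_k\theta_kD_k^s}\Big).\tag{16}$$
With probability $(1-p)^d=L^{-C_0+o(1)}$, the set $S^1$ is empty and (16) is $\Theta(L)$. This gives the lower bound.

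For the upper bound, condition on the anchor. For $k\in H^1$, we have $D_k^s\ge1$ unless $k$ belongs to the center of negative $s$. These exceptions are independent over $k$, each of probability $p$. So the sum in (16) has conditional mean at most
$$N\big(p+e^{-\theta_-/2}\big)^{|H^1|}.$$
This is at most $1/d$ once $|H^1|$ is at least a suitable constant $n_0$. Such anchors contribute $O(\tau/d)$ to the loss.

The remaining anchors have $|S^1|<n_0/\alpha_1$. This has probability at most
$$\sum_{n<n_0/\alpha_1}(dp)^n(1-p)^{d-n}=L^{-C_0+o(1)}.$$
For them, (16) is $O(L)$, because every $D_k^s\ge0$. Hence $\mathrm{Obj}=\tau L^{1-C_0+o(1)}$.

The only failure events are those of Lemmas A.1 and B.1, whose total probability is below $d^{-10}$. ∎

## G Proof of Proposition 2

**Part (i).** Let $K$ be even, and take a disjoint union of cliques on $\mathbb Z_{2K+1}$. The first view uses the offsets $\pm1,\dots,\pm K/2$, and the second uses the remaining offsets. Give all nodes of a clique the same code, with independent symmetric entries that are nonzero with probability $p$. Different cliques receive independent codes.

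The source's Assumption 3.1 contains only lower bounds on sharing. It therefore holds here with $\alpha_1=\rho_1=\rho_2=1$ and $\alpha_2=1/2$.

The law of the data is invariant under the orthogonal map that exchanges $M_1^1$ and $M_1^2$. For an equivariant training rule, so is the law of the weights. This covers SGD from an isotropic Gaussian, with biases trained by gradients or set from norms.

Properties (S2) and (S3) imply that some nonzero neuron has $|\langle w_i,M_1^1\rangle|\ge\|w_i\|/2$, while no nonzero neuron satisfies this with $M_1^2$. That event and its mirror image are disjoint and equally likely. Each has probability at most $1/2$.

**Part (ii).** If $\mathcal I_i=\emptyset$, summing the squares of the coefficients in (S2) gives $\|w_i\|^2\le o(1)\|w_i\|^2$, so $w_i=0$. By (S3), only $d\cdot o(m/d)=o(m)$ neurons have $\mathcal I_i\ne\emptyset$.

On the other hand, $\mathbb E|\langle\nu,x\rangle|\le O(p\sqrt d)+\sigma=\tilde O(d^{-1/2})$ for every unit vector $\nu$. For $b_i\ge0$, (1) and (3) then give $\|G_i\|=\tilde O(d^{-1/2})\|w_i\|$. On the event of Lemma A.1, every step up to $T_2$ satisfies $\|w_i^+\|\ge\|w_i\|/2$. The initial weights are almost surely nonzero, so no neuron vanishes. ∎
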